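\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,mathptmx,fullpage,microtype,booktabs,array}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\Q}{\mathbf Q}
\newcommand{\T}{\mathbf T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\VTC}{\mathbf{VTC}^0}
\newcommand{\FTC}{\mathsf{FTC}^0}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\MAX}{\operatorname{MAX}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\len}{\operatorname{len}}
\title{A Short Internal Proof of the Modular Depth Bound for ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
A refuter for a depth lower bound takes a network that is too shallow and returns an input on which it is wrong.
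How much geometry does a weak theory need in order to verify one?
Fix a prime $q$ and a depth $K$, and consider rational ReLU networks with at most $K$ hidden layers whose weights have denominators prime to $q$.
Myrisiotis (2026) proved that a uniform $\TC^0$ function refutes every such network offered for the maximum of more than $q^K$ numbers, and that the theory $\VTC$ proves this function correct.
That proof develops tropical intersection products inside the theory.
We give a short proof of the full theorem without them.
We multiply neurons pointwise, as piecewise polynomial functions.
Two elementary identities show that the $q^K$-th power of the bias-free output vanishes modulo $q$ and the coordinate functions.
A one-variable operator, which adds up the changes of a piecewise polynomial along a line, shows that the same power of the maximum does not.
Beyond elementary algebra, we import only the standard properties of $\VTC$ and its integer arithmetic.
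\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Knowing that a shallow network must make a mistake is weaker than being able to exhibit one.
A refuter exhibits the mistake, and a proof of its correctness in bounded arithmetic shows that feasible reasoning suffices for the lower bound.
Such a proof cannot borrow theorems of geometry that have not themselves been proved in the theory.
It therefore matters how little geometry the lower bound needs.

We consider $\MAX_n(x)=\max\{x_1,\ldots,x_n\}$ and networks with activation $\relu(t)=\max(0,t)$ and an affine output.
The depth of a network is its number of hidden layers.
By weights we mean the entries of its matrices, including the output row; biases are treated separately.

Haase, Hertrich and Loho \cite{HHL23} showed that integer weights and depth $K$ can give $\MAX_n$ only for $n\le2^K$.
Averkov, Hojny and Merkert \cite{AHM25} obtained $n\le q^K$ whenever the weights are \emph{$q$-free}, meaning that the prime $q$ divides none of their reduced denominators.
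Myrisiotis \cite{Myr26} then gave a refuter for this bound in $\FTC$, the class of functions computed by uniform constant-depth threshold circuits, and verified it in the corresponding theory $\VTC$.
This is the main theorem of \cite{Myr26}, and its proof occupies Sections~3--8 there.
We give a simpler proof.

\subsection{Our Results}

We prove the following statement, which is \cite[Theorems~1.1 and~8.5]{Myr26}.

\begin{theorem}[Informal; restated as Theorem~\ref{thm:main}]
\label{thm:informal}
Fix a prime $q$ and $K\ge1$.
Some $\FTC$ function maps every rational network $N$ with $n>q^K$ inputs, depth at most $K$ and $q$-free weights to a rational vector $x$ with $N(x)\ne\MAX_n(x)$.
The code of $x$ has length at most $2^{11}m^{12}$, where $m$ is the code length of $N$.
The theory $\VTC$, extended by the definition of this function, proves both guarantees.
The biases are unrestricted rationals, and fractions may be stored unreduced.
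\end{theorem}

As in \cite{Myr26}, the circuits depend on $q$ and $K$, while the output bound does not.
Our output bound is below the cutoff used there, which is at least $2^{100}(m+2)^{40}$.
Table~\ref{tab:compare} compares the two proofs.
The certified network constructions of \cite{Myr26} are separate results, and we do not revisit them.

\begin{table}[ht]
\centering
\caption{The steps of the two proofs.}
\label{tab:compare}
\begin{tabular}{>{\raggedright\arraybackslash}p{.17\linewidth}>{\raggedright\arraybackslash}p{.42\linewidth}>{\raggedright\arraybackslash}p{.32\linewidth}}
\toprule
Step & In \cite{Myr26} & Here\\
\midrule
Geometry & Cones of all dimensions, with their flats, covers and orientations (Section~3) & Full-dimensional cones, sorted along a line\\[3pt]
Multiplication & Cone products, with balance, commutation and refinement (Lemmas~3.3 and~4.1) & Pointwise product\\[3pt]
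Rectification & Locality on balanced cycles (Lemma~4.1) & $\relu(f)^2=f\cdot\relu(f)$\\[3pt]
Integrality & Exterior coordinates and integer twins (Lemma~3.3) & Gauss's lemma\\[3pt]
The maximum & Weights on ordered partitions (Lemma~4.2) & Factoring $t^r-\mu^r$\\[3pt]
Division by $q$ & Explicit quotient cycles (Lemma~5.1) & Dividing coefficients\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Techniques}

Put $d=q^K$.
Set the biases, and all inputs after the first $d$, to zero.
The network then computes a function $F$, and the target becomes $M=\max(0,x_1,\ldots,x_d)$.
We compare $F^d$ with $M^d$ in a ring of continuous piecewise polynomials with $q$-free coefficients, which we call splines.

\paragraph{\emph{Powers of neurons.}}
Work modulo the ideal generated by $q,x_1,\ldots,x_d$, so that the inputs are zero.
If $e$ is a power of $q$ and the $e$-th powers of the neurons in one layer are zero, then $f^e=0$ for every weighted sum $f$ of them, because raising to the $e$-th power is additive.
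Then $\relu(f)^{e+1}=f^e\relu(f)=0$.
So each hidden layer costs at most a factor $q$ in the exponent, and $F^d=0$.

\paragraph{\emph{The jump operator.}}
To see that $M^d$ is not zero, write a continuous piecewise polynomial in one variable as
\[
\chi(t)=P(t)+\sum_j\relu(t-\alpha_j)R_j(t),
\qquad\text{and put}\qquad
\partial\chi=\sum_jR_j(0).
\]
Applied to the last variable, $\partial$ turns a spline into a spline in one variable fewer.
It annihilates multiples of the eliminated variable, so $\partial^d$ maps the ideal to multiples of $q$.
On the other hand, $\partial^dM^d=1$.
For example, in the plane with coordinates $(u,t)$ and $\mu=\relu(u)$, we have
\[
\max(0,u,t)^2=\mu^2+\relu(t-\mu)(t+\mu).
\]
Eliminating $t$ leaves $\relu(u)$, and eliminating $u$ leaves $1$.

\paragraph{\emph{From the obstruction to a refuter.}}
Since $d$ is fixed, the network has polynomially many linear regions.
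We sample each region at a point where every relevant linear form has absolute value at least one.
At one of these points $|F-M|\ge1$.
A large multiple of that point is an error of the original network, since the biases change the output by a bounded amount.

\subsection{Other Related Work}

The proof draws on three lines of work.

\paragraph{\emph{Modular depth bounds.}}
The divisibility obstruction is due to \cite{HHL23} for $q=2$, and to \cite{AHM25} in general.
Both papers work with volumes and subdivisions of lattice polytopes, and additivity modulo $q$ enters through mixed volumes in \cite[Proposition~11]{AHM25}.
The closest argument to ours is that of \cite{Myr26}.
We keep its layer-by-layer construction of an arrangement and its use of scaling to overcome the biases.
Our induction over layers is also the pointwise counterpart of its alternation between a rectification identity and a binomial expansion.
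Some restriction on denominators is necessary, since two hidden layers suffice over the rationals \cite{BHRSY26,Zim26}.
Cheng \cite{Che26} studies the least denominators needed at that depth.

\paragraph{\emph{Piecewise polynomials.}}
Rings of splines are classical, as is the fact that two adjacent pieces differ by a multiple of the equation of their common wall \cite{Bil88,Bil89}.
Brion \cite{Bri96} relates these rings to volumes of polytopes and constructs push-forward maps for them.
Payne \cite{Pay06} and Katz and Payne \cite{KP08} develop the integral theory on toric varieties.
Esterov \cite{Est12} and Fran\c cois \cite{Fra13} connect products of piecewise linear functions with tropical intersection products.
Our $\partial$ is an elementary form of a push-forward with one-dimensional fibers, and $\partial^d$ plays the role of the degree map.
We claim no novelty for the existence of such a map.
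Our contribution is to carry out the depth argument in this ring, with a construction of the map that is short enough to verify directly in $\VTC$.

\paragraph{\emph{Finite geometry and arithmetic.}}
Our sample points are the basic feasible solutions of linear programming \cite{Sch86}, and our projection of arrangements is the linear case of cylindrical decomposition \cite{Col75}.
We follow Je\v r\'abek \cite{Jer23} in reasoning about the rationals of an arbitrary model of $\VTC$.

\subsection{Discussion}

Part of the saving in length comes from working in a model and using the closure properties of $\FTC$, so that only the final output needs an explicit length bound.
The replacements in Table~\ref{tab:compare} are mathematical and do not depend on that choice of presentation.
Their cost is the construction of $\partial$ in Lemmas~\ref{lem:unique} and~\ref{lem:eliminate}.

Read over the ordinary rationals, Sections~\ref{sec:probes}--\ref{sec:neurons} also give a self-contained proof of the bounds of \cite{HHL23,AHM25} for bias-free networks, with no use of volume.
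Real biases are then covered as well: they change the output by a bounded amount, whereas the nonzero homogeneous function $F-M$ is unbounded.

\subsection{Open Problems}

Myrisiotis \cite[Open Problem~1]{Myr26} asks for a single polynomial-time refuter covering integer weights at all depths below $\log_2n$.
Our proof does not settle this, because the number of sample points is polynomial only for fixed $d$.

\subsection*{AI Disclosure}

The proof and the text were produced by Claude, an AI system.
They have not been checked in a proof assistant.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes the theory and the codes.
Section~\ref{sec:probes} samples and projects arrangements, and Section~\ref{sec:splines} constructs the jump operator.
Section~\ref{sec:neurons} proves that the bias-free network differs from the maximum at a sample point.
Section~\ref{sec:refuter} restores the biases and bounds the output.

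\section{Preliminaries}
\label{sec:prelim}

Throughout, the prime $q$, the integer $K\ge1$ and $d=q^K$ are fixed standard numbers.

\subsection{The Theory and Its Lists}

The theory $\VTC$ has a sort of unary numbers and a sort of binary strings.
A $\TC$ formula has bounded number quantifiers and no string quantifiers, and may use the function symbols of the following extension.

\begin{fact}[Threshold arithmetic]
\label{fact:tc}
The theory $\VTC$ has a conservative extension $\T$ by definitions whose symbols denote the $\FTC$ functions.
These functions are closed under composition and under defining a polynomially bounded string by a $\TC$ formula for its bits.
The extension proves comprehension, number induction and minimization for $\TC$ formulas \cite[Section~IX.3]{CN10}.
It also proves that the binary integers form a discretely ordered ring with division with remainder, and that iterated sums and products obey their usual recurrences.
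All these operations are $\FTC$ functions \cite{Jer22}.
\end{fact}

See \cite[Section~2]{Jer23} for a summary.
We work in an arbitrary model of $\T$ and obtain provability from the completeness theorem.
Let $\Q$ be the ordered field of fractions of the binary integers of the model.
Its elements are coded by unreduced pairs with positive denominator and compared by cross-multiplication.

A \emph{list} is a sequence coded by a string of the model, so its length may be nonstandard.
By Fact~\ref{fact:tc}, the following are $\FTC$ operations:
\begin{itemize}
\item tabulating an $\FTC$ function over a list, or over a product of a fixed number of lists;
\item selecting the first entry, or all entries, satisfying a $\TC$ condition;
\item removing repetitions, taking a minimum, and sorting by counting smaller entries;
\item summing rationals, by $\sum_ib_i/c_i=\bigl(\sum_ib_i\prod_{j\ne i}c_j\bigr)/\prod_jc_j$.
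\end{itemize}
Induction for $\TC$ formulas gives the usual rules for regrouping, telescoping and estimating these sums.
Every computation below composes a fixed number of such operations.

Polynomials have at most $d$ variables and standard degree, and the degrees in a list of polynomials have a common standard bound.
A polynomial is thus a coefficient tuple of standard length, and ordinary algebra over the field $\Q$ applies to it.

We use two kinds of induction.
Induction on the dimension or on the layer has a standard number of steps, so its statement may quantify over all points or all splines.
Induction along a list is applied only to $\TC$ statements.

\subsection{\texorpdfstring{The $q$-Free Rationals}{The q-Free Rationals}}

For a nonzero integer $b$, let $\nu(b)$ be the greatest $i$ such that $q^i$ divides $b$.
It is found by testing every $i$ up to the bit length of $b$.
The remainders modulo $q$ form the standard field with $q$ elements, so $\nu(bc)=\nu(b)+\nu(c)$.
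Hence $\nu(b/c)=\nu(b)-\nu(c)$ and $\nu(0)=\infty$ define a valuation on $\Q$.
Its ring
\[
\cO=\{w\in\Q:\nu(w)\ge0\}
\]
consists of the $q$-free rationals and has maximal ideal $q\cO=\{w:\nu(w)\ge1\}$.
Membership in $\cO$ or in $q\cO$ is a $\TC$ condition, so both sets are closed under sums of lists.

For a polynomial $P$, let $\nu(P)$ be the least valuation of a coefficient.
Gauss's lemma states that
\begin{equation}
\label{eq:gauss}
\nu(PR)=\nu(P)+\nu(R).
\end{equation}
To see this for nonzero $P$ and $R$, divide each by a coefficient of least valuation.
Both then have nonzero reductions over the field $\cO/q\cO$, and so does their product.

\subsection{Network Conventions}

We use the codes of \cite[Section~2]{Myr26} and write $\len$ for code length.
Only the following properties matter.
Validity of a code is a $\TC$ condition, and its entries can be read in $\FTC$.
A network code of length $m$ has at most $m$ inputs and at most $m$ parameters, whose numerators and denominators have absolute value below $2^m$.
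An integer of absolute value below $2^L$ has code length at most $L+1$.
Fractions and vectors are tuples, and a tuple of $s$ strings of length at most $L$ has length at most $(s+L+3)^2$.

A \emph{candidate} is a valid network with $n>d$ inputs, depth at most $K$, and all weights in $\cO$.
This is a $\TC$ condition.
It is the hypothesis of \cite[Theorem~8.5]{Myr26}, whose denominator test accepts $b/c$ exactly when $\nu(b)\ge\nu(c)$.
The value $N(x)$ of a candidate is computed by at most $K+1$ rounds of sums.
We use only the layer equations, so the result applies to any evaluator that provably satisfies them, including the one in \cite{Myr26}.

\section{Arrangements and Probes}
\label{sec:probes}

This section lists the full-dimensional cones of an arrangement and describes how they are stacked along the last coordinate.

Let $0\le r\le d$.
An \emph{arrangement} in $\Q^r$ is a list $\cH$ of nonzero linear forms that includes the coordinate forms $x_1,\ldots,x_r$.
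A point $z$ is \emph{generic} if no form of $\cH$ vanishes there, and its \emph{cone} is then
\[
C(z)=\{x\in\Q^r:h(x)h(z)\ge0\text{ for all }h\in\cH\}.
\]
A \emph{probe} is a point $y$ such that $|h(y)|\ge1$ for all $h\in\cH$, with equality for some $r$ linearly independent forms.
The probes can be listed in $\FTC$.
For each independent $r$-tuple of forms and each choice of signs, solve $h_1(y)=\pm1,\ldots,h_r(y)=\pm1$ by Cramer's rule, and keep the solution if it satisfies all the inequalities.
For $r=0$ the arrangement is empty, and the single point of $\Q^0$ is its probe.

\begin{lemma}[Probes]
\label{lem:probes}
Every generic point has the same cone as some probe.
A polynomial that vanishes on the cone of a probe is zero.
\end{lemma}

\begin{proof}
Changing the sign of a form affects neither cones nor probes, so assume that all forms are positive at the given point.
Scale it to a point $y$ with $h(y)\ge1$ for all $h$.

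Suppose that $j<r$ independent forms equal one at $y$, starting with $j=0$.
Choose $w\ne0$ on which they vanish.
Some coordinate of $w$ is nonzero, so after replacing $w$ by $-w$ if necessary, some form is negative at $w$.
Replace $y$ by $y+\lambda w$, where
\[
\lambda=\min\left\{\frac{h(y)-1}{-h(w)}:h\in\cH,\ h(w)<0\right\}\ge0.
\]
All forms remain at least one, the $j$ chosen forms remain equal to one, and a form attaining the minimum now equals one.
That form is independent of the chosen ones because it is nonzero at $w$.
After $r$ steps we have a probe with the original signs.

For the second assertion, let $\Lambda\ge1$ bound the sum of the absolute coefficients of every form.
The cone of a probe $y$ contains the box $\{x:|x_i-y_i|\le1/\Lambda\text{ for all }i\}$, and a polynomial that vanishes on such a box is zero.
\end{proof}

For $r\ge1$, write $x=(u,t)$ with $u\in\Q^{r-1}$.
A form of $\cH$ that involves $t$ is a nonzero multiple of $t-a(u)$ for a unique linear form $a$, which we call a \emph{root}.
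Let $a_1,\ldots,a_s$ be the distinct roots; there is at least one, since $t\in\cH$.
The \emph{projection} $\cH'$ is the arrangement in $\Q^{r-1}$ consisting of the forms of $\cH$ that do not involve $t$ and the differences $a_i-a_j$ for $i\ne j$.

Let $v$ be a probe of $\cH'$, with cone $C'(v)$.
The values $a_j(v)$ are distinct, so we may number the roots in increasing order at $v$.
Since their differences belong to $\cH'$, we have $a_1\le\cdots\le a_s$ throughout $C'(v)$.
With $a_0=-\infty$ and $a_{s+1}=+\infty$, the \emph{strips} over $v$ are
\[
W_j=\{(u,t):u\in C'(v),\ a_j(u)\le t\le a_{j+1}(u)\},\qquad0\le j\le s.
\]
They cover $C'(v)\times\Q$: given $(u,t)$, take the greatest $j$ with $a_j(u)\le t$.

\begin{lemma}[Strips]
\label{lem:strips}
Each strip $W_j$ lies in the cone of a probe $y_j$ of $\cH$, which can be found in $\FTC$.
The cones of the probes of any arrangement cover the whole space.
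\end{lemma}

\begin{proof}
Let $z_j=(v,t_j)$, where $t_0=a_1(v)-1$, $t_s=a_s(v)+1$, and otherwise $t_j$ is the midpoint of $a_j(v)$ and $a_{j+1}(v)$.
If $i\le j$, then $t-a_i$ is positive at $z_j$ and nonnegative on $W_j$.
If $i>j$, it is negative at $z_j$ and nonpositive on $W_j$.
A form of $\cH$ that does not involve $t$ belongs to $\cH'$, so it is nonzero at $z_j$ and weakly keeps that sign on $W_j$.
Thus $z_j$ is generic and $W_j\subseteq C(z_j)$.
Take for $y_j$ the first probe with the signs of $z_j$, which exists by Lemma~\ref{lem:probes}.

The covering assertion follows by induction on $r$.
It is trivial for $r=0$, and if the cones $C'(v)$ cover $\Q^{r-1}$, then the strips cover $\Q^r$.
\end{proof}

\section{Splines and the Jump Operator}
\label{sec:splines}

We now construct an ideal of piecewise polynomials that avoids the $d$-th power of the maximum.
Networks play no part in this section.

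A \emph{spline} on an arrangement $\cH$ in $\Q^r$ is a function $\phi:\Q^r\to\Q$ for which there is a list of polynomials $\phi_y\in\cO[x_1,\ldots,x_r]$, one for each probe $y$, such that $\phi=\phi_y$ on the closed cone $C(y)$.
The $\phi_y$ are its \emph{pieces}.
By Lemmas~\ref{lem:probes} and~\ref{lem:strips}, the function and its pieces determine each other, and we code a spline by its list of pieces.
Only the pieces must have $q$-free coefficients; the forms of $\cH$ and their roots are unrestricted.

Under pointwise operations the splines form a commutative ring $\cS(\cH)$ containing $\cO[x_1,\ldots,x_r]$.
Products, and sums of lists, are computed piece by piece.
For $r=0$ the ring is $\cO$.
If forms are added to $\cH$, each new probe is generic for $\cH$, so by Lemma~\ref{lem:probes} its new cone lies in the cone of an old probe.
A spline therefore remains a spline, and each of its new pieces is one of its old pieces, found by comparing signs.

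An \emph{expansion} of a function $\chi:\Q\to\Q$ consists of a polynomial $P\in\Q[t]$ and a list of knots $\alpha_j\in\Q$ and polynomials $R_j\in\Q[t]$ such that
\[
\chi(t)=P(t)+\sum_j\relu(t-\alpha_j)R_j(t)\qquad\text{for all }t\in\Q.
\]
Given an expansion, put $\partial\chi=\sum_jR_j(0)$.

\begin{lemma}[One variable]
\label{lem:unique}
The value $\partial\chi$ does not depend on the expansion.
\end{lemma}

\begin{proof}
Subtract two expansions and merge terms with equal knots.
It suffices to show that every $R_j$ is zero in an expansion of the zero function with distinct knots.
The polynomial $P$ vanishes to the left of all knots, so $P=0$.
If some $R_j$ is nonzero, take the one with the least knot.
On an interval just to the right of $\alpha_j$, the expansion equals the nonzero polynomial $(t-\alpha_j)R_j(t)$, which cannot vanish on that whole interval.
\end{proof}

The next lemma applies $\partial$ to the last variable of a spline.

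\begin{lemma}[Eliminating a variable]
\label{lem:eliminate}
Let $r\ge1$ and $\phi\in\cS(\cH)$.
For every $u\in\Q^{r-1}$ the function $\phi(u,\cdot)$ has an expansion, and
\[
(\partial\phi)(u)=\partial\bigl(\phi(u,\cdot)\bigr)
\]
defines a spline on $\cH'$.
The map $\partial:\cS(\cH)\to\cS(\cH')$ is $\cO$-linear and commutes with sums of lists.
For each standard degree bound it is computable in $\FTC$.
\end{lemma}

\begin{proof}
Fix a probe $v$ of $\cH'$ and number the roots in increasing order at $v$.
By Lemma~\ref{lem:strips}, $\phi$ agrees on the strip $W_j$ with the piece $P_j=\phi_{y_j}$.
For $1\le j\le s$, divide $P_j-P_{j-1}$ by $t-a_j(u)$ as a polynomial in $t$.
The remainder is $(P_j-P_{j-1})(u,a_j(u))$.
It vanishes for $u\in C'(v)$, because $(u,a_j(u))$ then lies in both $W_{j-1}$ and $W_j$.
By Lemma~\ref{lem:probes} it is the zero polynomial, so
\[
P_j-P_{j-1}=(t-a_j)R_j\qquad\text{with }R_j\in\Q[u,t].
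\]
The form $t-a_j$ has a coefficient equal to one, so $\nu(t-a_j)\le0$.
By \eqref{eq:gauss}, $\nu(R_j)\ge\nu(P_j-P_{j-1})\ge0$.
Thus $R_j\in\cO[u,t]$.

For $u\in C'(v)$ and every $t$,
\[
\phi(u,t)=P_0(u,t)+\sum_{j=1}^s\relu\bigl(t-a_j(u)\bigr)R_j(u,t),
\]
since on $W_i$ the right side telescopes to $P_0+\sum_{j\le i}(P_j-P_{j-1})=P_i$.
The cones $C'(v)$ cover $\Q^{r-1}$, so every $\phi(u,\cdot)$ has an expansion.
Lemma~\ref{lem:unique} makes $\partial\phi$ a well-defined function, also where cones overlap, and
\[
(\partial\phi)(u)=\sum_{j=1}^sR_j(u,0)\qquad\text{for }u\in C'(v).
\]
The right side is a polynomial over $\cO$.
These polynomials are obtained for all $v$ by sorting, looking up pieces, dividing polynomials of bounded degree and summing.
Hence they form a list, computable in $\FTC$, and $\partial\phi$ is a spline.
The probes $y_j$ and the divisors $t-a_j$ do not depend on $\phi$, so the formula is linear in the pieces of $\phi$.
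\end{proof}

For $0\le r\le d$ put $M_r=\max(0,x_1,\ldots,x_r)$, and write $M=M_d$.

\begin{proposition}[An ideal that avoids the maximum]
\label{prop:ideal}
Let $\cH$ be an arrangement in $\Q^d$ on which $M$ is a spline.
Then $\cS(\cH)$ has an ideal $I$ that is closed under sums of lists, contains $q,x_1,\ldots,x_d$, and does not contain $M^d$.
\end{proposition}

\begin{proof}
Applying Lemma~\ref{lem:eliminate} $d$ times gives a linear map $\partial^d:\cS(\cH)\to\cO$.
Put
\[
I=\{\phi\in\cS(\cH):\partial^d(\phi\psi)\in q\cO\text{ for every }\psi\in\cS(\cH)\}.
\]
This is an ideal containing $q$.
If all entries of a list $(\phi_j)$ lie in $I$, then for each $\psi$ the values $\partial^d(\phi_j\psi)$ form a list in $q\cO$.
Their sum lies in $q\cO$, so $\sum_j\phi_j\in I$.

Let $\psi$ be a spline in $r$ variables.
Multiplying an expansion by a constant, or by $t=x_r$, gives
\[
\partial(x_i\psi)=x_i\,\partial\psi\quad(i<r),\qquad\partial(x_r\psi)=0.
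\]
So a factor $x_i$ is carried along until its own variable is eliminated, at which point the result is zero.
Hence $x_i\in I$ for every $i$.

Finally, let $1\le r\le d$, fix $u\in\Q^{r-1}$, and put $\mu=M_{r-1}(u)$.
Then
\[
M_r(u,t)^r=\max(\mu,t)^r=\mu^r+\relu(t-\mu)\bigl(t^{r-1}+t^{r-2}\mu+\cdots+\mu^{r-1}\bigr)
\]
is an expansion with one knot.
Therefore $\partial(M_r^r)=M_{r-1}^{r-1}$, where the right side means $1$ for $r=1$.
It follows that $\partial^d(M^d)=1\notin q\cO$, and $M^d\notin I$.
\end{proof}

\section{Neurons Modulo the Prime}
\label{sec:neurons}

We next show that the $d$-th power of a bias-free candidate belongs to this ideal.

Let $N$ be a candidate of depth $k\le K$, with weights $w_{\ell ij}$ for $1\le\ell\le k+1$.
Set its biases and its last $n-d$ inputs to zero.
Its neurons become the following functions on $\Q^d$:
\[
g_{0i}=x_i\quad(i\le d),\qquad
f_{\ell i}=\sum_jw_{\ell ij}\,g_{\ell-1,j}\quad(1\le\ell\le k+1),\qquad
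g_{\ell i}=\relu(f_{\ell i})\quad(1\le\ell\le k).
\]
The output is $F=f_{k+1,1}$.
The case $k=0$ is included.

\paragraph{\emph{The arrangement of a network.}}
Call a spline \emph{linear} if its pieces are linear forms.
Let $\cH_0$ consist of the forms $x_i$ and $x_i-x_j$ for $i\ne j$.
On it, $M$ and the $g_{0i}$ are linear splines.

Suppose that the $g_{\ell-1,j}$ are linear splines on $\cH_{\ell-1}$.
Then so are the $f_{\ell i}$, because the weights lie in $\cO$.
For $\ell\le k$, obtain $\cH_\ell$ by adding all their nonzero pieces to $\cH_{\ell-1}$.
On the cone of a probe $y$ of $\cH_\ell$, each $f_{\ell i}$ agrees with zero or with a form of $\cH_\ell$, so it does not change sign.
Thus $g_{\ell i}$ is a linear spline on $\cH_\ell$: its piece at $y$ is that of $f_{\ell i}$ if $f_{\ell i}(y)>0$, and zero otherwise.

Finally, obtain $\cH$ by adding to $\cH_k$ the nonzero pieces of $F-M$.
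All the functions above are linear splines on $\cH$.
There are at most $K+1$ enlargements, so $\cH$, its probes and all the pieces are computed from $N$ in $\FTC$.

\begin{proposition}[A failing probe]
\label{prop:gap}
Some probe $y$ of $\cH$ satisfies $|F(y)-M(y)|\ge1$.
\end{proposition}

\begin{proof}
Let $I$ be the ideal of Proposition~\ref{prop:ideal}.
We show, layer by layer and for all $i$, that
\[
g_{\ell i}^{\,q^\ell}\in I\quad(0\le\ell\le k),\qquad
f_{\ell i}^{\,q^{\ell-1}}\in I\quad(1\le\ell\le k+1).
\]
The base case is $g_{0i}=x_i\in I$.

Put $e=q^{\ell-1}$ and assume that $g_{\ell-1,j}^{\,e}\in I$ for all $j$.
Write $f=f_{\ell i}=\sum_j\phi_j$ with $\phi_j=w_{\ell ij}\,g_{\ell-1,j}$.
Then every $\phi_j^e$ lies in $I$, and so does their sum.
Since $e$ is a power of $q$, the congruence $(X+Y)^e\equiv X^e+Y^e\pmod q$ holds for integer polynomials.
For any list of linear forms $P_j$ over $\cO$, induction along the list therefore shows that all coefficients of
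\[
\Bigl(\sum_jP_j\Bigr)^e-\sum_jP_j^e
\]
lie in $q\cO$; for each prefix of the list this is a $\TC$ statement.
Apply it to the pieces of the $\phi_j$ at each probe.
The function $\rho=(f^e-\sum_j\phi_j^e)/q$ then has pieces over $\cO$, so it is a spline, and
\[
f^e=\sum_j\phi_j^e+q\rho\in I.
\]
If $\ell\le k$, put $g=g_{\ell i}=\relu(f)$.
At each point $g=0$ or $g=f$, and $(q-1)e\ge1$.
Hence
\[
g^{qe}=f^e\,g^{(q-1)e}\in I.
\]
This completes the induction.

At the output we get $F^{q^k}\in I$, and so $F^d\in I$.
Since $M^d\notin I$, the spline $F-M$ has a nonzero piece $h$ at some probe $y$.
This is also one of its pieces on $\cH_k$, so $h\in\cH$.
By the definition of a probe, $|F(y)-M(y)|=|h(y)|\ge1$.
\end{proof}

\section{From a Failing Probe to the Refuter}
\label{sec:refuter}

It remains to restore the biases and to bound the length of the answer.
One integer serves both purposes.

Keep the notation of Section~\ref{sec:neurons} and put $m=\len(N)$.
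Let $\beta_\ell$ be the product of $(|b|+1)c$ over all stored parameters $b/c$ of layer $\ell$, including its biases.
Every denominator of that layer divides $\beta_\ell$.
The absolute values of its parameters sum to at most $\beta_\ell-1$, because $\prod(|b|+1)\ge1+\sum|b|$.
Put
\[
B_0=1,\qquad B_\ell=\beta_1\cdots\beta_\ell,\qquad B=B_{k+1}\le2^{2m^2}.
\]

\begin{lemma}[Biases and coefficients]
\label{lem:bounds}
For every $z\in\Q^d$ we have $|N(z,0,\ldots,0)-F(z)|<B$.
For every $h\in\cH$, the coefficients of $Bh$ are integers of absolute value at most $B^2$.
\end{lemma}

\begin{proof}
Consider two quantities at each layer: the largest change in a neuron's value at $z$ caused by deleting the biases, and the largest absolute coefficient of a piece of a bias-free neuron.
At the inputs both are at most $B_0=1$.
If both are at most $B_{\ell-1}$ at layer $\ell-1$, then by the triangle inequality both are at most
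\[
(\beta_\ell-1)B_{\ell-1}\le B_\ell-1
\]
after the affine map of layer $\ell$.
Applying $\relu$ increases neither, since it does not increase distances and it keeps each piece or replaces it by zero.
At the output this proves the first assertion.

The same induction shows that the coefficients at layer $\ell$ are integer multiples of $1/B_\ell$, and hence of $1/B$.
The forms of $\cH_0$ and the pieces of $M$ have coefficients in $\{-1,0,1\}$.
So every coefficient of a form of $\cH$ is an integer multiple of $1/B$ of absolute value at most $B$.
\end{proof}

\begin{theorem}[The threshold refuter; restatement of Theorem~\ref{thm:informal}]
\label{thm:main}
For every prime $q$ and every $K\ge1$ there is an $\FTC$ function symbol $\mathcal A_{q,K}$ for which $\T$ proves the following.
If $N$ is a candidate with $n$ inputs, then $x=\mathcal A_{q,K}(N)$ codes a rational $n$-vector, and
\[
N(x)\ne\MAX_n(x),\qquad\len(x)\le2^{11}\len(N)^{12}.
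\]
Consequently, with the defined symbols eliminated, $\VTC$ proves that every candidate has a rational error within this length bound.
\end{theorem}

\begin{proof}
\emph{The function.}
On a string that is not a candidate, $\mathcal A_{q,K}$ returns the empty string.
Otherwise it computes $\cH$ and $B$, takes the first probe $y$ with $|F(y)-M(y)|\ge1$, and returns
\[
x=(By,0,\ldots,0).
\]
Such a probe exists by Proposition~\ref{prop:gap}.
The coordinates are coded as follows.
The probe was listed as the solution of $Ay=\varepsilon$, where $A$ is an invertible matrix with rows from $\cH$ and $\varepsilon\in\{-1,1\}^d$.
Thus $z=By$ solves
\[
(BA)z=B^2\varepsilon.
\]
By Lemma~\ref{lem:bounds}, all entries of this system are integers of absolute value at most $B^2$.
Obtain them by exact division, and write each $z_i$ as the quotient of two integer determinants given by Cramer's rule, with the denominator made positive.
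Write the remaining coordinates as $0/1$.
This is a fixed composition of $\FTC$ operations, and its description does not depend on the model.

\emph{The error.}
Since $n>d$, the vector $x$ has a zero coordinate, so $\MAX_n(x)=M(By)$.
Both $F$ and $M$ are positively homogeneous.
Lemma~\ref{lem:bounds} therefore gives
\[
|N(x)-\MAX_n(x)|\ge B\,|F(y)-M(y)|-|N(x)-F(By)|>B-B=0.
\]

\emph{The length.}
We have $2\le d<n\le m$, so each determinant has absolute value at most
\[
d!\,B^{2d}\le2^{m^2}\,2^{4m^3}<2^{5m^3}.
\]
Each fraction thus has code length at most $(5m^3+6)^2\le36m^6$, and
\[
\len(x)\le(m+36m^6+3)^2\le(37m^6)^2\le2^{11}m^{12}.
\]

\emph{Provability.}
The guarantee for $\mathcal A_{q,K}$ is a first-order sentence, and we have verified it in an arbitrary model of $\T$.
By the completeness theorem, $\T$ proves it.
Quantifying the output existentially and using the conservativity in Fact~\ref{fact:tc} gives the assertion about $\VTC$.
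\end{proof}

\end{document}
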